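# On the projection of extended formulations with cycle constraints for the Precedence Constrained Asymmetric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Gouveia and Pesneau (2006) determined the projection, on the arc variables, of the linear programming relaxation of a formulation with precedence variables for the Precedence Constrained Asymmetric Traveling Salesman (PCATS) problem. They left open the projection obtained after adding the 2-cycle equations of the linear ordering problem, and asked whether it is described by certain inequalities on two disjoint node sets. We show that it is not, and that the description becomes complete when the two sets may overlap in a specified way. We then prove that adding all the (unlifted) $k$-cycle inequalities contributes exactly the precedence cycle breaking inequalities. Both descriptions extend to the formulations that also contain the simple cut inequalities. The results hold for every precedence relation and give a combinatorial separation algorithm.

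**Keywords** Asymmetric Traveling Salesman Problem, Precedence Constraints, Projection, Linear Ordering, Uncrossing.

## 1 Introduction

Let $G=(V,A)$ be a directed graph with arc costs, where $V=\{1,\dots,n\}$, and let $B$ be a strict partial order on $N=V\setminus\{1\}$. We write $i\prec j$ for $(i,j)\in B$. The PCATS problem asks for a cheapest Hamiltonian circuit which, read from node 1, visits $i$ before $j$ whenever $i\prec j$. Its path version is the Sequential Ordering problem, and the case $B=\emptyset$ is the Asymmetric Traveling Salesman (ATS) problem.

Balas, Fischetti and Pulleyblank [2] studied the problem in the space of the arc variables. Gouveia and Pires [7, 8] formulated the ATS problem with additional variables recording which of two nodes comes first. They conjectured that one of their relaxations projects on the subtour polytope, and this was proved by Pires [13] and Myung [11]. Gouveia and Pesneau [5, Theorem 1] extended the result to arbitrary $B$ by describing the projection of a formulation called PCGDDL.

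That theorem does not cover the constraints of the linear ordering problem, used in [14] and [5], although they matter in practice. For example, the 2-cycle equations alone reduce the gap on the instance ry48p.1 from 7.98% to 3.40% [5, Table 1]. These equations destroy the decomposition into network flow problems on which the proof in [5] rests. Section 3.1.1 of [5] gives an outer description of the resulting projection and asks whether it is exact.

Later work has compared formulations [12], derived valid inequalities by projecting multicommodity flow models [9], and projected combined flow models on the arc and precedence variables [6]. Angulo and Morán [1] study parametric versions of classical ATS formulations. To our knowledge, no complete description in the arc variables has been given for PCGDDL with the 2-cycle equations, with or without the $k$-cycle inequalities.

This paper gives such descriptions. Section 2 treats the 2-cycle equations. Section 3 adds the $k$-cycle inequalities and the simple cut inequalities of [5]. Section 4 answers the question of [5] in the negative, and shows that the missing inequalities do not follow from the main classes of [2] either. Section 5 concerns separation. The completeness proofs are in the appendix.

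We end this section with some notation. We assume that $n\ge3$ and that $G$ is complete and loopless. A missing arc is handled by fixing its variable to zero, which commutes with projection. The set of arcs from $W$ to $W'$ is $\delta(W,W')$, the set of arcs inside $S$ is $E(S)$, and $x(F)=\sum_{(i,j)\in F}x_{ij}$. A *pair* is an ordered pair of distinct nodes of $N$. For a formulation $P$, we let $\mathrm{Proj}(P)$ be the projection of its linear programming relaxation on the $x$ variables.

## 2 Formulation

The variable $x_{ij}$ indicates that arc $(i,j)$ is used. For a pair $(i,j)$, the variable $v_i^j$ indicates that $i$ is visited before $j$. For nonempty $S\subseteq N$, put
$$s(S)=|S|-1-x(E(S)).$$
The relaxation of PCGDDL is
$$\sum_{j\ne i}x_{ij}=\sum_{j\ne i}x_{ji}=1\quad\text{for all } i\in V,\qquad x\ge0,\tag{1}$$
$$x_{ij}\le v_i^j\le1-x_{ji}\quad\text{for all pairs }(i,j),\tag{2}$$
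$$v_k^i\le v_k^j+s(S)\quad\text{for all }k\in N\text{ and }i,j\in S\subseteq N\setminus\{k\},\tag{3}$$
$$v_i^j=1,\quad v_j^i=0\quad\text{for all }(i,j)\in B.\tag{4}$$
Under (1) we have $s(S)=x(\delta(S,V\setminus S))-1$. The system implies the clique inequalities
$$s(S)\ge0\quad\text{for all }\emptyset\ne S\subseteq N.\tag{5}$$
Indeed, $s$ vanishes on singletons and on $N$. For any other set, add two inequalities (3) with $i$ and $j$ exchanged.

Let $P_2$ be the formulation obtained by adding the 2-cycle equations
$$v_i^j+v_j^i=1\quad\text{for all pairs }(i,j).\tag{6}$$

We say that the pairs $(a,b)$ and $(c,d)$ *link* the sets $S,T\subseteq N$ if $a,d\in S$, $b,c\in T$, and
$$\{a,c\}\cap S\cap T=\emptyset\qquad\text{or}\qquad\{b,d\}\cap S\cap T=\emptyset.$$
Thus one pair goes from $S$ to $T$, the other goes back, and $S\cap T$ avoids both tails or both heads.

In the first case, (3) gives $v_a^b\le v_a^c+s(T)$ and $v_c^d\le v_c^a+s(S)$. In the second, it gives $v_a^b\le v_d^b+s(S)$ and $v_c^d\le v_b^d+s(T)$. In both cases (6) yields
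$$v_a^b+v_c^d\le1+s(S)+s(T).\tag{7}$$
By (2) and (4), the following *two-set inequalities* therefore hold on $\mathrm{Proj}(P_2)$ whenever $(a,b)$ and $(c,d)$ link $S$ and $T$:
$$x(E(S))+x(E(T))\le|S|+|T|-3\quad\text{if }a\prec b\text{ and }c\prec d,\tag{8}$$
$$x(E(S))+x(E(T))+x_{cd}\le|S|+|T|-2\quad\text{if }a\prec b.\tag{9}$$
They can also be written $s(S)+s(T)\ge1$ and $s(S)+s(T)\ge x_{cd}$.

In this notation, Theorem 1 of [5] describes $\mathrm{Proj}(\mathrm{PCGDDL})$ by (1), (5) and the two-set inequalities in which $S$ and $T$ are disjoint and one of them is a singleton. The candidate proposed there for $\mathrm{Proj}(P_2)$ allows all disjoint $S$ and $T$.

Equations (6) make it possible to chain arbitrarily many inequalities (3), with different nodes $k$. Our first result shows that two sets nevertheless always suffice.

**Theorem 1** *For every precedence relation $B$, $\mathrm{Proj}(P_2)$ is the set of solutions of (1), (5), (8) and (9).*

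## 3 Strengthening the formulation

### 3.1 $k$-Cycle Inequalities

Let $P_3$ be obtained from $P_2$ by adding
$$v_{i_1}^{i_2}+\dots+v_{i_{k-1}}^{i_k}+v_{i_k}^{i_1}\le k-1\quad\text{for all distinct }i_1,\dots,i_k\in N,\ k\ge3.\tag{10}$$
Under (6), these inequalities say that the sum of $v$ along every circuit on nodes of $N$ is at least 1.

Let $S_1,\dots,S_m\subseteq N$ be pairwise disjoint, with $m\ge2$ and indices taken modulo $m$. Choose $p_t\in S_t$ and $q_t\in S_{t+1}$. By (3), $v_{p_t}^{p_{t+1}}\le v_{p_t}^{q_t}+s(S_{t+1})$. Summing over $t$ gives
$$\sum_{t=1}^m\big(s(S_t)+v_{p_t}^{q_t}\big)\ge1.\tag{11}$$
If $q_t\prec p_t$ for every $t$, the $v$ terms vanish. We then recover, as in [5], the precedence cycle breaking inequalities of [2]:
$$\sum_{t=1}^m x(E(S_t))\le\sum_{t=1}^m|S_t|-m-1.\tag{12}$$
Here the sets are pairwise disjoint and, for every $t$, some node of $S_{t+1}$ must precede some node of $S_t$.

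Inequalities (3) and (10) can also be combined in nested ways and with overlapping sets. None of these combinations gives anything further.

**Theorem 2** *For every precedence relation $B$, $\mathrm{Proj}(P_3)$ is the set of solutions of (1), (5), (8), (9) and (12).*

Recall that $B$ is an *interval order* if the successor sets of its elements are totally ordered by inclusion. Precedences deduced from disjoint time windows are of this kind.

**Corollary 1** *If $B$ is an interval order, then $\mathrm{Proj}(P_3)=\mathrm{Proj}(P_2)$. If $B=\emptyset$, both equal the subtour polytope (1), (5).*

*Proof.* Consider an inequality (12) with precedences $q_t\prec p_t$ as above. Choose $t$ so that $q_t$ has the largest successor set. Then $q_t\prec p_{t+2}$ goes from $S_{t+1}$ to $S_{t+2}$, and $q_{t+1}\prec p_{t+1}$ goes back. So (8) gives $s(S_{t+1})+s(S_{t+2})\ge1$, which with (5) implies (12). If $B=\emptyset$, the classes (8), (9) and (12) are empty. ∎

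### 3.2 Simple Cut Inequalities

The simple cut inequalities of [5, Section 3.2.1] are $v_i^j\le x(\delta(W,W'))$. Here $(W,W')$ is a partition of $V\setminus\{r\}$ with $p\in W$ and $q\in W'$, and $(p,q,r)$ is one of $(1,i,j)$, $(i,j,1)$ and $(j,1,i)$. Each bounds a single $v$ variable by a function of $x$, and this is the only property we need.

For every pair $(i,j)$, let $\mathcal G_{ij}$ be a finite set of affine functions of $x$. We require that it contain $1-x_{ji}$, and also the zero function if $j\prec i$. Let $P_2(\mathcal G)$ consist of (1), (3), (6) and
$$v_i^j\le g(x)\quad\text{for all pairs }(i,j)\text{ and all }g\in\mathcal G_{ij}.\tag{13}$$
Let $P_3(\mathcal G)$ contain (10) in addition.

The smallest choice of $\mathcal G$ gives $P_2$ and $P_3$, since (13) is then equivalent to (2) and (4) under (1) and (6). Adding the simple cut functions turns $P_2(\mathcal G)$ into model D of [5, Table 1].

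If $(a,b)$ and $(c,d)$ link $S$ and $T$, then so do $(d,c)$ and $(b,a)$. Applying (7) to the latter pairs and using (6) and (13), we obtain
$$s(S)+s(T)+g(x)+g'(x)\ge1\quad\text{for all }g\in\mathcal G_{ab},\ g'\in\mathcal G_{cd}.\tag{14}$$
In $P_3(\mathcal G)$, for pairwise disjoint sets with $p_t\in S_t$ and $q_t\in S_{t+1}$, inequality (11) gives
$$\sum_{t=1}^m\big(s(S_t)+g_t(x)\big)\ge1\quad\text{for all }g_t\in\mathcal G_{p_tq_t}.\tag{15}$$

**Theorem 3** *For every $B$ and every $\mathcal G$ as above:*

*(i) $\mathrm{Proj}(P_2(\mathcal G))$ is the set of solutions of (1), (5) and (14);*

*(ii) $\mathrm{Proj}(P_3(\mathcal G))$ is the set of solutions of (1), (5), (14) and (15).*

The appendix proves this theorem and deduces Theorems 1 and 2 from it.

## 4 Comparing the classes of inequalities

In this section and in the appendix, we write $f(W)=x(\delta(W,V\setminus W))$.

### 4.1 Overlapping sets

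We first answer the question of [5].

**Proposition 1** *There is an instance with five nodes and a point outside $\mathrm{Proj}(P_2)$ that satisfies (1), (5) and all inequalities (8) and (9) with disjoint sets.*

*Proof.* Let $V=\{1,a,b,c,d\}$ and $B=\{(a,b),(c,d)\}$. Define $6x$ by the following table, whose rows are the tails.

| | 1 | a | b | c | d |
|---|---|---|---|---|---|
| **1** | – | 3 | 0 | 3 | 0 |
| **a** | 1 | – | 4 | 1 | 0 |
| **b** | 2 | 0 | – | 2 | 2 |
| **c** | 1 | 1 | 0 | – | 4 |
| **d** | 2 | 2 | 2 | 0 | – |

Then (1) holds. We have $s=1/3$ on $\{a,b\}$, $\{c,d\}$, $\{b,d\}$, $\{a,b,d\}$ and $\{b,c,d\}$, and $s=2/3$ on the other subsets of $N$ of size two or three. So (5) holds.

The only disjoint sets linked by the two precedences are $\{a,d\}$ and $\{b,c\}$. For them $s(S)+s(T)=4/3$, so (8) and (9) hold. In any other inequality (9) with disjoint sets, the additional arc is neither $(a,b)$ nor $(c,d)$, and so has value at most $1/3$. This suffices unless both sets are singletons, and then we use $x_{ba}=x_{dc}=0$.

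However, the two precedences link $S=\{a,b,d\}$ and $T=\{b,c,d\}$, and $s(S)+s(T)=2/3$. So (8) is violated. ∎

The overlapping inequalities remain necessary in the presence of the main classes of [2]. For nonempty $W\subseteq N$, the *predecessor inequality* is $x(\delta(W\setminus Q,V\setminus(W\cup Q)))\ge1$, where $Q$ is the set of predecessors of nodes of $W$. The *successor inequality* uses the successors and the reversed cut. For $B=\{(a,b),(c,d)\}$ on four distinct nodes, the *predecessor-successor inequalities* are $x(\delta(W,N\setminus W))\ge1$, where some node of $W$ precedes some node of $N\setminus W$.

**Proposition 2** *For every integer $h\ge8$, there are an instance with $5(h+1)$ nodes and two precedences, and a point $x$, with the following properties. The point satisfies (1), (5), (12), all inequalities (8) and (9) with disjoint sets, and all predecessor, successor and predecessor-successor inequalities. Yet $s(S)+s(T)=10/h^2$ for the sets of some inequality (8).*

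*Proof.* Let $B=\{(a,b),(c,d)\}$. Partition $V$ into clusters $C_0,\dots,C_4$, each consisting of a center and $h$ ordinary nodes. The centers are $1,a,b,d,c$, in this order. Define $x^0$ to be

- $1/h$ in both directions between a center and each ordinary node of its cluster;
- $\theta=(h-2)/(h(h-1))$ on each arc between ordinary nodes of the same cluster;
- $1/h^2$ on each arc from an ordinary node of $C_t$ to an ordinary node of $C_{t+1}$, with indices modulo 5;
- zero elsewhere.

Then $x^0$ satisfies (1). We claim that, at $x^0$, a set $W$ that splits some cluster and has $2\le|W|\le n-2$ satisfies $f(W)\ge2-4/h\ge3/2$.

A split cluster contributes at least $(h-1)\theta=1-2/h$ to $f(W)$, and at least twice this if both parts have two or more nodes. The only case left is that $W$ differs by one node from a union of clusters other than $\emptyset$ and $V$. The arcs between clusters then contribute at least a further $1-1/h$. This proves the claim. Every other nonempty proper subset of $V$ is a singleton, the complement of one, or a union of clusters, and has $f\ge1$. Hence (5) holds.

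Disjoint sets in (8) contain $\{a,d\}$ and $\{b,c\}$ respectively. Each of them either splits a cluster or is one of $C_1\cup C_3$ and $C_2\cup C_4$, so each has $s\ge1/2$. Thus $x^0$ satisfies these inequalities, which are the only inequalities (12) for this $B$.

An inequality (9) with disjoint sets holds if the claim applies to one of them. Otherwise each set is a single center or a union of clusters. If one is a single center, the additional arc has value zero. If both are unions of clusters, the violation is at most $1/h^2$.

The capacities $x^0$ carry a unit flow from any center to any other while avoiding the remaining three: spread it uniformly over the ordinary nodes of successive clusters. Each predecessor, successor or predecessor-successor inequality is an ordinary cut inequality, or concerns a cut between two centers after deleting some other centers. So $x^0$ satisfies all of them.

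Now let $x^1$ be a feasible tour that visits each of $C_1,\dots,C_4$ in two segments, with a node of $C_0$ between any two segments. At $x^1$, a union of $r$ of these clusters has $s=2r-1$. In particular, the inequalities (9) on disjoint unions of clusters have slack at least 2. Therefore $x=(1-h^{-2})x^0+h^{-2}x^1$ satisfies all the required inequalities.

The two precedences link $S=C_1\cup C_2\cup C_3$ and $T=C_2\cup C_3\cup C_4$. The sum $s(S)+s(T)$ is 0 at $x^0$ and 10 at $x^1$, hence $10/h^2$ at $x$. ∎

### 4.2 Long precedence cycles

In contrast with Theorem 1, the number of sets in Theorem 2 cannot be bounded by a constant.

**Proposition 3** *For every $m\ge3$, there are an instance with $3m+2$ nodes and a point of $\mathrm{Proj}(P_2)$ that violates an inequality (12) with $m$ sets and satisfies all those with fewer sets.*

*Proof.* Take node 1, blocks $T_t=\{a_t,b_t\}$ for $t=1,\dots,m$, and a set $Z$ of $h=m+1$ further nodes. The precedences are $a_t\prec b_{t+1}$, with indices modulo $m$. Let $x$ be symmetric, with value $1/2$ inside each block, $1/(2h)$ between block nodes and nodes of $Z$, $1/h$ between node 1 and nodes of $Z$, and zero elsewhere. Then (1) holds.

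For nonempty $W\subseteq N$, put $\beta=|W\cap Z|/h$. A split block contributes 1 to $f(W)$, and a block inside $W$ contributes $1-\beta$. Node 1 and each block outside $W$ contribute $\beta$. This gives (5) and two further bounds:

(a) if $W$ meets two blocks and does not contain all blocks, then $s(W)\ge1$;

(b) if $W$ meets $Z$ and exactly one block, then $s(W)\ge(m-1)\beta\ge1/2$.

Set $v_i^j=1$ and $v_j^i=0$ for $i\in T_t$ and $j\in T_{t+1}$, and set all other $v$ variables to $1/2$. Then (2), (4) and (6) hold.

To check (3), let $i,j\in W\subseteq N\setminus\{k\}$ with $v_k^i\ne v_k^j$. Then $k$ belongs to a block. Either $i$ and $j$ lie in different blocks and (a) applies, or one lies in a block and the other in $Z$. In the latter case the difference is $1/2$, and (a) or (b) applies. Hence $x\in\mathrm{Proj}(P_2)$.

Since $s(T_t)=0$, the $m$ blocks violate (12). In any violated inequality (12), each set has $s<1$ and contains both a tail and a head of a precedence. By (a), it contains one block and meets no other. The cycle of precedences must then pass through all $m$ blocks. ∎

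## 5 Separation

Polynomial separation over these projections follows from the ellipsoid method and the routines of [5]. The proof of Theorem 3 gives a direct method that solves no linear program.

**Proposition 4** *Let $P$ be $P_2$ or $P_3$, with or without the simple cut inequalities, and let $x$ satisfy (1). With $O(n^3)$ minimum cut computations and $O(n^4)$ further operations, one can find either a vector $v$ such that $(x,v)$ is feasible for the relaxation of $P$, or a violated inequality from the above description of $\mathrm{Proj}(P)$.*

The number of minimum cuts is of the same order as in a single round of the routine given in [5] for separating (3). The proof is in Section 7.5.

## 6 Conclusion

We have described the projection of PCGDDL after adding the 2-cycle equations, alone or together with the $k$-cycle inequalities, the simple cut inequalities, or both. The 2-cycle equations contribute exactly the two-set inequalities, including overlapping ones that were missing from the candidate description in [5]. The $k$-cycle inequalities then contribute exactly the precedence cycle breaking inequalities.

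Our theorems do not cover the path-cut inequalities or the lifted 3-cycle inequalities of [5], which are not of the form (13). We leave the projections of those formulations open.

## 7 Appendix (Proofs of the theorems)

Three ingredients below are classical. Systems with two variables per inequality can be analyzed through paths in a graph [15]. Lemma 1 consists of standard cut inequalities; the one on three sets is found in Lovász [10] and is used in the study of near-minimum cuts [3]. The choice of values closest to $1/2$ in Lemma 3 adapts a familiar argument for linear relaxations of logical clauses [4]. The main steps of the proof are Lemmas 2 and 5.

Throughout, $x$ is a fixed solution of (1) and (5).

### 7.1 Uncrossing

By (1), $f(W)$ is half the total value of the arcs with exactly one end in $W$. So $f$ is the cut function of an undirected graph with nonnegative weights. By (5), $f(W)\ge1$ for all $\emptyset\ne W\subsetneq V$.

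**Lemma 1** *Let $R,S,T\subseteq N$.*

*(a) If $S\cap T\ne\emptyset$, then $s(S\cup T)\le s(S)+s(T)$.*

*(b) If $S\setminus T$ and $T\setminus S$ are nonempty, then $s(S\setminus T)\le s(S)+s(T)$.*

*(c) If $(R\cap S)\setminus T$, $(R\cap T)\setminus S$ and $(S\cap T)\setminus R$ are nonempty, then $s(R)+s(S)+s(T)\ge1$.*

*Proof.* Both $f(S\cup T)+f(S\cap T)$ and $f(S\setminus T)+f(T\setminus S)$ are at most $f(S)+f(T)$. This gives (a) and (b).

For (c), label each node by its membership vector in $\{0,1\}^3$ with respect to $R,S,T$. The four classes $Z_0,\dots,Z_3$ with labels of even weight are nonempty, since node 1 has label $(0,0,0)$. An arc between two different even classes lies in two of their cuts and in two of the cuts of $R,S,T$. An arc between an even class and an odd class lies in one of the former cuts and in at least one of the latter. No other arc lies in the cut of an even class. Hence $f(R)+f(S)+f(T)\ge\sum_t f(Z_t)\ge4$. ∎

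For $i,j\in S\subseteq N\setminus\{k\}$, a *left move* with set $S$ takes the pair $(i,k)$ to $(j,k)$, and a *right move* takes $(k,i)$ to $(k,j)$. Either move costs $s(S)\ge0$. Moves are reversible, and we allow the trivial moves with $S=\{i\}=\{j\}$, which cost zero. A *walk* is a succession of moves, and its cost is the sum of their costs.

**Lemma 2** *A walk of cost less than 1 can be replaced by a walk with the same ends and no greater cost that consists of one left move and one right move, in some order.*

*Proof.* Two consecutive moves on the same side can be merged by Lemma 1(a), and a walk with fewer than two moves can be padded with trivial moves. It therefore suffices to replace three alternating moves by two. After exchanging the coordinates if necessary, they are
$$(a,b)\xrightarrow{R}(e,b)\xrightarrow{S}(e,d)\xrightarrow{T}(c,d),$$
where
$$a,e\in R,\ b\notin R;\qquad b,d\in S,\ e\notin S;\qquad e,c\in T,\ d\notin T.$$
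We have $e\in(R\cap T)\setminus S$, and the three moves cost less than 1. By Lemma 1(c), $R\cap S\subseteq T$ or $S\cap T\subseteq R$. Reversing the three moves exchanges these cases, so assume $R\cap S\subseteq T$. Since $d\in S\setminus T$, it follows that $d\notin R$.

If $a\notin S$, use
$$(a,b)\xrightarrow{S}(a,d)\xrightarrow{R\cup T}(c,d).$$
The cost does not increase, by Lemma 1(a).

If $a\in S$, then $a\in R\cap S\subseteq T$. Also $b,d\in S\setminus R$ and $a\notin S\setminus R$. Use
$$(a,b)\xrightarrow{S\setminus R}(a,d)\xrightarrow{T}(c,d).$$
Since $e\in R\setminus S$, the cost does not increase, by Lemma 1(b). ∎

### 7.2 Constructing the precedence variables

Call a real function on pairs *Lipschitz* if each move changes it by at most the cost of that move.

**Lemma 3** *Let $y$ be Lipschitz, with $y\le1$ and $y(i,j)+y(j,i)\ge1$ for all pairs. Define*
$$v_i^j=\operatorname{median}\{1-y(j,i),\ \tfrac12,\ y(i,j)\}.$$
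*Then $v$ satisfies (3) and (6), and $0\le v_i^j\le y(i,j)$. If moreover $y(i,k)\le y(i,j)+y(j,k)$ for all distinct $i,j,k$, then $v$ satisfies (10).*

*Proof.* By assumption, $0\le1-y(j,i)\le v_i^j\le y(i,j)$. The map $z\mapsto1-z$ sends the three numbers defining $v_i^j$ to those defining $v_j^i$, which gives (6). If $i,j\in S\subseteq N\setminus\{k\}$, corresponding numbers in the definitions of $v_k^i$ and $v_k^j$ differ by at most $s(S)$. So do their medians, which gives (3).

For (10), we show that $v$ sums to at least 1 along any circuit $i_1,\dots,i_k$. This is clear if two terms are at least $1/2$. Otherwise, rotate the circuit so that all terms except possibly $v_{i_k}^{i_1}$ are less than $1/2$. A term $v_i^j<1/2$ equals $y(i,j)$. The sum is thus at least
$$\sum_{t=1}^{k-1}y(i_t,i_{t+1})+1-y(i_1,i_k)\ge1.\qquad∎$$

### 7.3 Proof of Theorem 3

Necessity was shown in Sections 2 and 3. Assume now that $x$ satisfies (14), and put
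$$u(i,j)=\min\{g(x):g\in\mathcal G_{ij}\}.$$
We have $u\le1$. Inequality (14) for two singletons gives $u(i,j)+u(j,i)\ge1$, so $u\ge0$.

Let $w(i,j)$ be the minimum, over all pairs $(p,q)$ and all walks from $(p,q)$ to $(i,j)$, of $u(p,q)$ plus the cost of the walk. Then $w$ is Lipschitz and $0\le w\le u$.

**Lemma 4** *For every pair, $w(i,j)+w(j,i)\ge1$.*

*Proof.* Suppose not. Take walks from $(a,b)$ to $(i,j)$ and from $(c,d)$ to $(j,i)$ that attain the two values. Exchange the coordinates in the second walk, reverse it, and append it to the first. This gives a walk from $(a,b)$ to $(d,c)$ of cost less than $1-u(a,b)-u(c,d)$.

By Lemma 2, we may assume that it consists of a left move with a set $S\ni a,d$ and a right move with a set $T\ni b,c$. If the left move comes first, then $b\notin S$ and $d\notin T$. Otherwise $a\notin T$ and $c\notin S$. In both cases $(a,b)$ and $(c,d)$ link $S$ and $T$, and (14) is violated. ∎

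Lemma 3 with $y=w$ now proves part (i).

For part (ii), regard $w$ as a length function on the complete directed graph on $N$. A *route* is a sequence of nodes of $N$ in which consecutive nodes are distinct, and its length is the sum of $w$ over its arcs. A *closed route* has at least two arcs and ends at its first node.

**Lemma 5** *If some closed route has length less than 1, then $x$ violates an inequality (15).*

*Proof.* Choose such a route $i_1,\dots,i_m,i_1$ with $m$ minimum. By Lemma 4, $m\ge3$. Indices are taken modulo $m$, and we put $w_t=w(i_t,i_{t+1})$.

By Lemma 2, $w_t$ is attained from a pair $(p_t,q_t)$ by one left move with a set $L_t$ and one right move with a set $R_t$. Thus
$$w_t=u(p_t,q_t)+s(L_t)+s(R_t),\qquad p_t,i_t\in L_t,\qquad q_t,i_{t+1}\in R_t.$$
We will show that the sets $R_{t-1}\cup L_t$ are pairwise disjoint, using the following observation.

$(*)$ *If a route $j_0,\dots,j_r$ of length $\lambda$ has both ends in $S\subseteq N$ and some node outside $S$, then there is a closed route with at most $r$ arcs and length at most $\lambda+s(S)$.*

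Indeed, let $j_l$ be the last node outside $S$. Since $w$ is Lipschitz, $w(j_l,j_0)\le w(j_l,j_{l+1})+s(S)$. So the route $j_0,\dots,j_l,j_0$ has the required properties.

*Step 1: $L_t\cap R_t=\emptyset$ for all $t$.* Suppose that this fails, say for $t=1$, and let $U=L_1\cup R_1$. By Lemma 1(a), $s(U)\le w_1$. The route $i_2,\dots,i_m,i_1$ has $m-1$ arcs and both ends in $U$. By $(*)$ and the minimality of $m$, all its nodes lie in $U$.

Suppose that the left move comes first in the walk attaining $w_1$. Then $q_1\notin L_1$ and $i_1\notin R_1$. Since $i_2\in R_1$, there is $r\ne1$ with $i_r\in R_1$ and $i_{r+1}\in L_1\setminus R_1$. We obtain the walk
$$(p_1,q_1)\xrightarrow{L_1}(i_{r+1},q_1)\xrightarrow{R_1}(i_{r+1},i_r).$$
If the right move comes first, then $p_1\notin R_1$ and $i_2\notin L_1$. Since $i_1\in L_1$, there is $r\ne1$ with $i_r\in R_1\setminus L_1$ and $i_{r+1}\in L_1$. We obtain the walk
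$$(p_1,q_1)\xrightarrow{R_1}(p_1,i_r)\xrightarrow{L_1}(i_{r+1},i_r).$$
In both cases $w(i_{r+1},i_r)+w(i_r,i_{r+1})\le w_1+w_r<1$, contrary to Lemma 4.

Now that $L_t$ and $R_t$ are disjoint, moves with these two sets take $(p_t,q_t)$ to any pair in $L_t\times R_t$. Hence
$$w(z,z')\le w_t\quad\text{for all }z\in L_t,\ z'\in R_t.\tag{16}$$

*Step 2: $R_t\cap L_r=\emptyset$ unless $r=t+1$.* The case $r=t$ is Step 1. Let $r\notin\{t,t+1\}$ and $z\in R_t\cap L_r$. By (16), the closed route $z,i_{r+1},\dots,i_t,z$ has length at most $w_r+w_{r+1}+\dots+w_t<1$. It has fewer than $m$ arcs, a contradiction.

*Step 3: $L_t\cap L_r=R_t\cap R_r=\emptyset$ for $t\ne r$.* Since $m\ge3$, we may assume $r\ne t+1$, exchanging $t$ and $r$ if necessary. Then $R_t\cap L_r=\emptyset$ by Step 2.

If $z\in L_t\cap L_r$, the route $z,i_{t+1},\dots,i_r$ has both ends in $L_r$, while $i_{t+1}\in R_t$ lies outside $L_r$. By (16), its length is at most $w_t+\dots+w_{r-1}$. Also $s(L_r)\le w_r$.

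If $z\in R_t\cap R_r$, the route $i_{t+1},\dots,i_r,z$ has both ends in $R_t$, while $i_r\in L_r$ lies outside $R_t$. By (16), its length is at most $w_{t+1}+\dots+w_r$. Also $s(R_t)\le w_t$.

In either case, $(*)$ gives a closed route of length less than 1 with fewer than $m$ arcs, a contradiction.

By Steps 2 and 3, the sets $S_t=R_{t-1}\cup L_t$ are pairwise disjoint. We have $p_t\in S_t$ and $q_t\in S_{t+1}$. Since $i_t\in R_{t-1}\cap L_t$, Lemma 1(a) gives
$$\sum_{t=1}^m\big(s(S_t)+u(p_t,q_t)\big)\le\sum_{t=1}^m w_t<1.$$
So an inequality (15) is violated. ∎

Suppose now that $x$ also satisfies (15). Let $y(i,j)$ be the length of a shortest route from $i$ to $j$. Then $y\le w\le u\le1$, and $y$ satisfies the triangle inequality. By Lemma 5, $y(i,j)+y(j,i)\ge1$.

It remains to check that $y$ is Lipschitz. Let $i,j\in S\subseteq N\setminus\{k\}$. On a shortest route from $k$ to $i$, let $(z,z')$ be the first arc entering $S$. Replace this arc and everything after it by $(z,j)$. Since $w(z,j)\le w(z,z')+s(S)$, we get $y(k,j)\le y(k,i)+s(S)$.

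Similarly, on a shortest route from $i$ to $k$, let $(z',z)$ be the last arc leaving $S$. Replacing this arc and everything before it by $(j,z)$ gives $y(j,k)\le y(i,k)+s(S)$.

Lemma 3 now supplies a vector $v$ satisfying (3), (6), (10) and (13). This proves part (ii). ∎

### 7.4 Proofs of Theorems 1 and 2

Take the smallest $\mathcal G$. By Theorem 3, it suffices to derive (14) and (15) from the listed inequalities.

Reversing both pairs preserves linking. So the inequalities (14) are
$$s(S)+s(T)+g+g'\ge1,$$
where $(a,b)$ and $(c,d)$ link $S$ and $T$, $g\in\mathcal G_{ba}$ and $g'\in\mathcal G_{dc}$. Here $g=1-x_{ab}$, or $g=0$ and $a\prec b$. Likewise $g'=1-x_{cd}$, or $g'=0$ and $c\prec d$.

If both functions are zero, we have (8). If exactly one is zero, we have (9), possibly with $S$ and $T$ exchanged. In the remaining case the inequality reads
$$f(S)+f(T)\ge1+x_{ab}+x_{cd}.$$
If $b,d\notin S\cap T$, then $(a,b)$ leaves $S$ and $(c,d)$ leaves $T$, but neither leaves $S\cup T$. Hence $f(S)+f(T)\ge f(S\cup T)+x_{ab}+x_{cd}$, and (5) gives the result. If $a,c\notin S\cap T$, count entering arcs instead. This proves Theorem 1.

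For Theorem 2, we derive (15) by induction on $m$. The case $m=2$ is an instance of (14). Let $m\ge3$. If every $g_t$ is the zero function, the inequality is (12). Otherwise $g_t=1-x_{q_tp_t}$ for some $t$, and
$$s(S_t\cup S_{t+1})\le s(S_t)+s(S_{t+1})+1-x_{q_tp_t}.$$
The inequality then follows from the one with $m-1$ sets obtained by merging $S_t$ and $S_{t+1}$. ∎

### 7.5 Proof of Proposition 4

First test (5) by minimum cuts. Compute $u$, which takes $O(n^2)$ minimum cuts if the simple cut inequalities are present. For these formulations $0\le u\le1$. For all distinct $i,j,k\in N$, find a cheapest set for a move between $i$ and $j$ avoiding $k$, as a minimum cut separating $\{i,j\}$ from $\{1,k\}$. By Lemma 2, enumerating the two-move walks between all pairs then gives $w$ in $O(n^4)$ operations.

If $w(i,j)+w(j,i)<1$ for some pair, the proof of Lemma 4 produces a violated inequality (14) after a bounded number of uncrossing steps. Otherwise, in the absence of (10), Lemma 3 gives $v$.

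In the presence of (10), compute the least length of a closed route with $m$ arcs for $m=3,\dots,n-1$. Dynamic programming does this in $O(n^4)$ operations. Larger values of $m$ are unnecessary because $w\ge0$. If one of these lengths is less than 1, take the smallest such $m$. The sets $R_{t-1}\cup L_t$ of Lemma 5 then give a violated inequality (15). Otherwise compute $y$ by shortest paths and apply Lemma 3.

Without the simple cut inequalities, the reductions of Section 7.4 convert the inequality found into a violated inequality (8), (9) or (12). ∎
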